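\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}

\title{A Short Proof of the Sketched Variance Bound for Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Honorio and Cheng showed that a randomly sketched version of the predictive variance in kernel ridge regression has uniform error $O(\sigma^2/(n\lambda))$. We give a short, self-contained proof of their theorem, using one orthogonal projection and the expansion of one square. The proof has explicit constants, and it bounds the error at each test point by a constant times the exact variance at that point.
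\end{abstract}

\section{INTRODUCTION}

The predictive variance of kernel ridge regression (KRR) is used to form confidence intervals and to choose points in active learning. With $n$ observations, computing it requires solving an $n\times n$ linear system, which is costly for large samples.

Nystr\"om approximation \cite{gittens,musco} and random projection \cite{yang} replace this system by a smaller one. Liu, Honorio and Cheng \cite{lhc} used random projection to define a sketched variance $V_2$. Their main theorem says that, with high probability, $V_2$ is uniformly within $O(\sigma^2/(n\lambda))$ of the exact variance $V_1$, where $\sigma^2$ is the noise variance and $\lambda$ is the ridge parameter. Their proof bounds the two variances separately. For each one it sets up a penalized optimization problem, constructs a trial solution, and estimates a fitting term and a penalty term under an ellipsoid constraint.

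In this paper, we compare the two variances directly. Up to the factor $\sigma^2$, they are the squared lengths of two weight vectors $a$ and $b$, and
\[
\lambda(b-a)=K(a-Pa),
\]
where $K$ is the kernel matrix and $P$ is an orthogonal projection for a suitable inner product. One comparison vector then gives $\|b-a\|_2\lesssim\|a\|_2$, and a one-line bound on $\|a\|_2$ finishes the proof. We obtain the full theorem of \cite{lhc}, together with the stronger pointwise bound $|V_1(x)-V_2(x)|\lesssim V_1(x)$. The references are given for credit and comparison; the proof uses none of their results.

\section{Preliminaries}

We keep the setting and notation of \cite{lhc}. The observations are $y_i=f^*(X_i)+\epsilon_i$ for $i=1,\dots,n$, with independent centered errors of variance $\sigma^2$. We condition on the design $X_1,\dots,X_n\in\cX$ throughout.

Let $\cH$ be a reproducing kernel Hilbert space on $\cX$ with kernel $K(\cdot,\cdot)$, so that $\langle K(\cdot,x),K(\cdot,x')\rangle_{\cH}=K(x,x')$. Without arguments, $K$ denotes the positive semidefinite matrix with entries $K(X_i,X_j)/n$. For a test point $x$, put $k(x)=(K(x,X_1),\dots,K(x,X_n))^\top$. The KRR prediction with parameter $\lambda>0$ is $n^{-1}k(x)^\top(K+\lambda I)^{-1}y$, and its variance is
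\begin{equation}\label{eq:V1}
V_1(x)=\frac{\sigma^2}{n^2}\,k(x)^\top(K+\lambda I)^{-2}k(x).
\end{equation}

\section{Randomly Projected Variance}

This section recalls the estimator and the hypotheses of \cite{lhc}, and then relates our argument to earlier work. Write $M=K^2+\lambda K$. For a sketch $S\in\bbR^{m\times n}$, the estimator is
\begin{equation}\label{eq:V2}
\begin{aligned}
V_2(x)&=\frac{\sigma^2}{n^2\lambda^2}\,k(x)^\top R^2k(x),\\
R&=I-KS^\top(SMS^\top)^{-1}SK.
\end{aligned}
\end{equation}
If $SMS^\top$ is singular, we read its inverse as the Moore--Penrose inverse. In either case
\begin{equation}\label{eq:inv}
(SMS^\top)(SMS^\top)^{-1}SM=SM,
\end{equation}
because $SMS^\top$ and $SM^{1/2}$ have the same range.

Let $\widehat\mu_1\ge\dots\ge\widehat\mu_n\ge0$ be the eigenvalues of $K$, and let $s_\lambda$ count those that exceed $\lambda$. Split the spectral decomposition as
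\[
K=U_1D_1U_1^\top+U_2D_2U_2^\top,
\]
where $(U_1,U_2)$ is orthogonal and $D_1$ holds the $s_\lambda$ largest eigenvalues. Thus $0\preceq D_2\preceq\lambda I$. Conditions on an empty block are vacuous, and products through an empty block are zero. The hypothesis of the theorem in \cite{lhc} is the following.

\begin{Assumption}\label{asmp}
The sketch $S$ has independent sub-Gaussian rows, $n^{-1}\ll\lambda\to0$, and $m\ge ds_\lambda$ for an absolute constant $d$. Moreover, for positive constants $c_0,c_1,c_2$ that do not depend on $n$:
\begin{enumerate}
\item[(i)] the $s_\lambda$ singular values of $SU_1$ lie in $[1/2,3/2]$, with probability at least $1-2e^{-c_1m}$;
\item[(ii)] $\opnorm{SU_2D_2^{1/2}}\le c_0\sqrt\lambda$, with probability at least $1-2e^{-c_2m}$.
\end{enumerate}
\end{Assumption}

The uniform bound in \cite{lhc} also uses the normalization
\begin{equation}\label{eq:norm}
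K(x,x)\le1\quad\text{for all }x\in\cX,
\end{equation}
which is imposed within the proof there as $\|K(x,\cdot)\|_{\cH}\le1$. Some normalization is necessary. Multiplying the kernel and $\lambda$ by $t>0$ preserves $V_1$, $V_2$, (i) and (ii), but divides $\sigma^2/(n\lambda)$ by $t$. We keep the factor $K(x,x)$ explicit, so our pointwise bound covers every kernel.

The ingredients of our proof have precedents. Conditions (i) and (ii) are a form of the $K$-satisfiability of Yang, Pilanci and Wainwright \cite{yang}; see \cite[Lemma 4.1]{lsc} for sketches that satisfy them. Matching a target on the leading eigenvectors is the device used in \cite{yang,lhc}, and earlier in low-rank approximation \cite{bmd,hmt}. The best-approximation property of a quadratic problem restricted to a subspace is C\'ea's lemma; a kernel version is \cite[Proposition 3.9]{ftd}. Lacotte, Pilanci and Pavone \cite[Theorem 3]{lpp} also compare a rescaled sketched residual with the exact coefficients, in a different norm and under a smallness condition. Our bound on $V_1$ is a variant of a standard computation with KRR weights; compare \cite[Section 3.4]{khss}.

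The closest alternative to our argument goes through the Nystr\"om matrix $\widetilde K=KS^\top(SKS^\top)^{-1}SK$. Woodbury's formula gives $R/\lambda=(\widetilde K+\lambda I)^{-1}$. Following \cite{gittens}, one rewrites $\opnorm{K-\widetilde K}$ as a projection error for $K^{1/2}$ and bounds it by the structural inequality of \cite{bmd,hmt}. A perturbation bound for inverses then controls the relative error of the weights, as in \cite[Section 2.2.1]{fwy} and \cite[Theorem 4.2]{ftu}. So inequality \eqref{eq:rel} below could also be assembled from known results, with a different constant. Our contribution is the direct route through identity \eqref{eq:key}. It needs no Nystr\"om matrix, inversion formula or perturbation bound, and it removes the auxiliary optimization problems, penalty estimates and ellipsoid constraint of \cite{lhc}.

\section{Main Results}

We now state a deterministic bound. Its consequence \eqref{eq:main} is the main theorem of \cite{lhc}.

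\begin{Theorem}\label{thm:main}
Put $\rho=\sqrt2\,(1+2c_0)$ and $C=\rho(\rho+2)$. Let $\lambda>0$, and let $S$ be any matrix that satisfies the bounds in (i) and (ii). Then, for every $x\in\cX$,
\begin{equation}\label{eq:point}
|V_1(x)-V_2(x)|\le C\,V_1(x)\le\frac{C\sigma^2K(x,x)}{4n\lambda}.
\end{equation}
In particular, under Assumption \ref{asmp} and \eqref{eq:norm},
\begin{equation}\label{eq:main}
\sup_{x\in\cX}|V_1(x)-V_2(x)|\le\frac{c'\sigma^2}{n\lambda}
\end{equation}
with probability at least $1-2e^{-cm}$ over $S$, where $c'=C/4$ and $c=\min\{c_1,c_2\}/2$.
\end{Theorem}

The distribution of $S$ and the size of $m$ matter only through (i) and (ii). The proof does not use the upper bound in (i), the asymptotic conditions on $\lambda$, or invertibility of $K$.

\begin{proof}
Fix $x$ and set
\[
g=k(x)/n,\qquad a=(K+\lambda I)^{-1}g,\qquad b=Rg/\lambda,
\]
so that $V_1(x)=\sigma^2\|a\|_2^2$ and $V_2(x)=\sigma^2\|b\|_2^2$. Let $P=S^\top(SMS^\top)^{-1}SM$. Since $Kg=Ma$, we have $\lambda b=g-KPa$. Subtracting $\lambda a=g-Ka$ gives
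\begin{equation}\label{eq:key}
\lambda(b-a)=K(a-Pa).
\end{equation}
By \eqref{eq:inv}, $SM(a-Pa)=0$. Hence, by Pythagoras, $Pa$ is a nearest point to $a$ in the range of $S^\top$ for the seminorm $\|v\|_M=(v^\top Mv)^{1/2}$.

We compare it with $S^\top\beta$, where $\beta$ is the minimum-norm solution of $(SU_1)^\top\beta=U_1^\top a$. By (i), this solution exists and $\|\beta\|_2\le2\|a\|_2$. The vector $a-S^\top\beta$ lies in the range of $U_2$, on which $M\preceq2\lambda K$. Using \eqref{eq:key} and $K^2\preceq M$ in the first step, and (ii) in the last, we get
\begin{align*}
\lambda\|b-a\|_2
&\le\|a-Pa\|_M\le\|a-S^\top\beta\|_M\\
&\le\sqrt{2\lambda}\,\|D_2^{1/2}U_2^\top(a-S^\top\beta)\|_2\\
&\le\sqrt2\,\lambda\,(\|a\|_2+c_0\|\beta\|_2).
\end{align*}
Therefore
\begin{equation}\label{eq:rel}
\|b-a\|_2\le\rho\|a\|_2,
\end{equation}
and $\bigl|\|b\|_2^2-\|a\|_2^2\bigr|\le\|b-a\|_2\|b+a\|_2\le C\|a\|_2^2$. This is the first inequality in \eqref{eq:point}. The second follows from
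\begin{align*}
0&\le\Bigl\|\tfrac12K(\cdot,x)-\sum_{i=1}^na_iK(\cdot,X_i)\Bigr\|_{\cH}^2\\
&=\tfrac14K(x,x)-n\,a^\top(g-Ka)\\
&=\tfrac14K(x,x)-n\lambda\|a\|_2^2.
\end{align*}

Finally, the events in (i) and (ii) do not involve $x$. The probability that at least one of them fails is at most $\min\{1,4e^{-2cm}\}\le2e^{-cm}$, which proves \eqref{eq:main}.
\end{proof}

We turn to the two examples of \cite{lhc}, assuming \eqref{eq:norm} and the bounds in (i) and (ii). The pointwise inequality gives additional information here. Since $k(X_i)/n$ is the $i$th column of $K$, summing \eqref{eq:point} over the design yields
\begin{equation}\label{eq:avg}
\frac1n\sum_{i=1}^n|V_1(X_i)-V_2(X_i)|
\le\frac{C\sigma^2}{n}\sum_{j=1}^n\frac{\widehat\mu_j^2}{(\widehat\mu_j+\lambda)^2}.
\end{equation}
Each term of the last sum is at most $\min\{1,\widehat\mu_j/\lambda\}$.

\textbf{Example 1}: For eigenvalue decay $j^{-2\alpha}$ with $\alpha\ge1$, as for splines, take $\lambda\asymp n^{-2\alpha/(2\alpha+1)}$. Then \eqref{eq:main} gives the uniform rate $\sigma^2n^{-1/(2\alpha+1)}$ of \cite{lhc}. If the empirical eigenvalues also satisfy $\widehat\mu_j\lesssim j^{-2\alpha}$, split the sum in \eqref{eq:avg} at $j=\lambda^{-1/(2\alpha)}$. Both parts are $O(\lambda^{-1/(2\alpha)})$, so the average error over the design is $O(\sigma^2n^{-2\alpha/(2\alpha+1)})$.

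\textbf{Example 2}: For eigenvalue decay $e^{-\alpha j^p}$ with $\alpha,p>0$, take $\lambda\asymp(\log n)^{1/p}/n$. The uniform rate is $\sigma^2(\log n)^{-1/p}$, again as in \cite{lhc}. If also $\widehat\mu_j\lesssim e^{-\alpha j^p}$, each term with $j>(2\alpha^{-1}\log n)^{1/p}$ in the last sum of \eqref{eq:avg} is $O(1/n)$. The average error over the design is then $O(\sigma^2(\log n)^{1/p}/n)$.

\section{Concluding Remarks}

The proof separates the two sources of the bound. The sketch determines the constant $C$, while the rate $\sigma^2/(n\lambda)$ is a bound on the exact variance and does not involve the sketch. Since \eqref{eq:point} is deterministic, it applies to Fourier, Hadamard and data-dependent sketches whenever they satisfy the bounds in (i) and (ii). Like the theorem of \cite{lhc}, it takes these bounds as hypotheses, and it does not assert that $V_2(x)/V_1(x)$ tends to one.

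\begin{thebibliography}{99}

\bibitem{gittens}
A.~Gittens and M.~W. Mahoney, ``Revisiting the Nystr\"om method for improved large-scale machine learning,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016. arXiv:1303.1849.

\bibitem{musco}
C.~Musco and C.~Musco, ``Recursive sampling for the Nystr\"om method,'' in \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1605.07583.

\bibitem{yang}
Y.~Yang, M.~Pilanci, and M.~J. Wainwright, ``Randomized sketches for kernels: Fast and optimal nonparametric regression,'' \emph{Ann. Statist.}, vol.~45, no.~3, 2017. arXiv:1501.06195.

\bibitem{lhc}
M.~Liu, J.~Honorio, and G.~Cheng, ``Statistically and computationally efficient variance estimator for kernel ridge regression,'' in \emph{Allerton Conference on Communication, Control, and Computing}, 2018. arXiv:1809.06019.

\bibitem{lsc}
M.~Liu, Z.~Shang, and G.~Cheng, ``Nonparametric testing under random projection,'' arXiv:1802.06308, 2018.

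\bibitem{bmd}
C.~Boutsidis, M.~W. Mahoney, and P.~Drineas, ``An improved approximation algorithm for the column subset selection problem,'' in \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2009.

\bibitem{hmt}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Review}, vol.~53, no.~2, 2011.

\bibitem{ftd}
D.~Filipovic and V.~Tissot-Daguette, ``A kernel framework for linear operator equations,'' arXiv:2611.31626, 2026.

\bibitem{lpp}
J.~Lacotte, M.~Pilanci, and M.~Pavone, ``High-dimensional optimization in adaptive random subspaces,'' arXiv:1906.11809, 2019.

\bibitem{khss}
M.~Kanagawa, P.~Hennig, D.~Sejdinovic, and B.~K. Sriperumbudur, ``Gaussian processes and kernel methods: A review on connections and equivalences,'' arXiv:1807.02582, 2018.

\bibitem{fwy}
M.~Fernandez, D.~P. Woodruff, and T.~Yasuda, ``Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering,'' arXiv:1905.06394, 2019.

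\bibitem{ftu}
Z.~Frangella, J.~A. Tropp, and M.~Udell, ``Randomized Nystr\"om preconditioning,'' arXiv:2110.02820, 2021.

\end{thebibliography}

\end{document}
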